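# Robustness Curves of Classifier Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misclassification value of a classifier ensemble is the expected loss that a bounded randomized attack can guarantee against every member. We ask how this value depends on the attack budget. For one classifier on $n$ data points, the resulting curve has at most $n$ jumps. For $m$ classifiers, we show that the maximal number of jumps lies between $n2^{m-1}$ and $n2^m$. Our main result is that these curves are universal. Up to an explicit rescaling, every monotone staircase with an NP description is the curve of a polynomial-size ensemble of decision stumps on a single data point. Using this, we show that comparing two ensembles over a range of budgets is $\Pi_2^p$-complete, that pruning an ensemble without changing its curve is $\Sigma_3^p$-complete, and that computing the area under the curve is #P-hard. If the attacker mixes only a fixed number of attacks, all three problems are strictly easier unless the polynomial hierarchy collapses.

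## 1 Introduction

A robustness guarantee for a classifier refers to a *budget*, the largest perturbation that the attacker may apply. The right budget is rarely known, and the ranking of two models can change with it. It has therefore been proposed to compare models by their *robustness curves*, which plot the adversarial loss against the budget [7, 15]. For a single classifier this is a simple object. Every data point has a smallest budget at which it can be misclassified, and the curve counts the points whose budget has been reached.

Gross, Jansen, Pérez, and Raaijmakers [8] study the verification of *classifier ensembles*. Their attacker chooses a distribution over perturbations of bounded Manhattan norm, and is evaluated against the member that resists it best. They show that, for a given budget, it is NP-hard to decide whether a given expected loss can be enforced. Their reduction uses the loss threshold $1$, at which randomization is of no help. The problem is also in NP (Lemma 1), so it does not distinguish ensembles from single networks.

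We ask what happens when the budget varies: *which functions are robustness curves of ensembles?*

As an example, take the single data point $\mathbf 0\in\mathbb R^3$ and three classifiers that err, respectively, on the halfspaces
$$z_1+z_2/2\ge 1,\qquad z_1/2+z_2\ge 1,\qquad z_3\ge 1 .$$
The curve of each classifier jumps once, at budget $1$. The curve of the ensemble jumps at the budgets $1,\frac43,2,\frac73$, to the values $\frac13,\frac12,\frac23,1$.

First, we extend this example so that every further classifier doubles the number of jumps. This determines the maximal number of jumps up to a factor of two (Theorem 1). Second, we show that exponentially many jumps can be *programmed*. Given a Boolean circuit that describes a staircase, we build an ensemble of decision stumps whose curve on one data point is a rescaled copy of it (Theorem 2). Finally, we classify three verification tasks that concern the whole curve (Proposition 1 and Theorem 3).

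| | Fixed number of attacks | Arbitrary randomized attacks |
|---|---|---|
| Is one curve below another? | in $\mathrm{P^{NP}}$ | $\Pi_2^p$-complete |
| Does a small sub-ensemble have the same curve? | in $\Sigma_2^p$ | $\Sigma_3^p$-complete |
| Area under the curve | in $\mathrm{FP^{NP}}$ | #P-equivalent |

The left column includes single classifiers. Their curves can be listed with polynomially many calls to a MILP solver. For ensembles, that many calls do not even suffice to test whether two curves are equal, unless the polynomial hierarchy collapses.

### Related work

The game between a randomized attacker and a set of classifiers is due to Perdomo and Singer [14], who show that best responses are NP-hard to compute for linear classifiers. Later work studies its equilibria [12] and bounds the risk of randomized ensembles [2]. Like [8], these results concern one budget. Risse et al. [15] show that the curves of two single classifiers can cross arbitrarily often, by choosing a suitable data distribution. In our construction one data point suffices.

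Reachability in ReLU networks is NP-complete [10, 16]. Hardness beyond NP is known for problems that quantify over network parameters [11, 21]. In our comparison problem the classifiers are fixed and linear, and the extra quantifier ranges only over the budget.

For stumps on separate coordinates and one data point, the value at a given budget is the reciprocal of the Gilmore–Gomory bound for bin packing [6]. It is also the least-core value of a weighted voting game, which is NP-hard to compute [4].

Some of our ingredients are classical. Parametric linear programs can have exponentially many breakpoints [1, 13]. The encoding of equations as a subset-sum instance goes back to Karp [9], and letting its target range over an interval yields $\Pi_2^p$-hardness [3]. Friedman [5] related integration to #P. Our task is to obtain such behavior from a game that has zero-one payoffs, demands the same loss of every classifier, and offers no objective function to choose.

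## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. For numbers $r_i$ and a finite index set $S$, we write $r(S)=\sum_{i\in S}r_i$. All numbers in problem instances are rational and given in binary.

### 2.1 Classifiers

We use the model of [8]. A classifier is a ReLU network that outputs the label with the unique largest score. It *errs* on a perturbed data point if some wrong label scores at least as high as the true label of the data point.

In our constructions every data point has label $1$. A *linear classifier* has the two scores $\mathrm{ReLU}(\theta-\mathbf a\cdot\mathbf z)$ and $\mathrm{ReLU}(\mathbf a\cdot\mathbf z-\theta)$, so it errs at $\mathbf z$ exactly if $\mathbf a\cdot\mathbf z\ge\theta$. It is a *stump with threshold $\theta$* if this condition has the form $z_i\ge\theta$.

### 2.2 Complexity classes

For a Boolean circuit $\psi$, deciding $\forall s\,\exists z\,\psi$ is $\Pi_2^p$-complete, and deciding $\exists x\,\forall s\,\exists z\,\psi$ is $\Sigma_3^p$-complete [17]. Counting satisfying inputs is #P-complete [20], and the polynomial hierarchy is contained in $\mathrm{P^{\#P}}$ [18]. The strings of a given polynomial length that satisfy an NP predicate can be counted in $\mathrm{FP^{\#P}}$ [19].

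## 3 Problem Statement

Fix a labelled data set $X\subseteq\mathbb R^d$ with $n$ points and an ensemble $C$ of $m$ classifiers. A *deterministic attack* is a map $\delta\colon X\to\mathbb R^d$. It is *$\varepsilon$-bounded* if $\lVert\delta(\mathbf x)\rVert_1\le\varepsilon$ for all $\mathbf x\in X$.

**Definition 1 (Robustness curve).** The *robustness curve* of $C$ is
$$V_C(\varepsilon)=\max_{\mathbb P}\ \min_{c\in C}\ \frac1n\sum_{\mathbf x\in X}\Pr_{\delta\sim\mathbb P}\big[c\text{ errs at }\mathbf x+\delta(\mathbf x)\big],$$
where $\mathbb P$ ranges over the finitely supported distributions on $\varepsilon$-bounded attacks. We write $V_C^k$ if the support is limited to $k$ attacks.

Thus $C$ is $(\varepsilon,\alpha)$-robust in the sense of [8] exactly if $V_C(\varepsilon)<\alpha$. Removing classifiers can only raise the curve. For a single classifier, $V_C=V_C^1$.

**Definition 2 (Verification over a range of budgets).** Each of the following problems receives $X$, $C$, and a maximal budget $\bar\varepsilon$.

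- **Dominance.** Given a second ensemble $C'$, is $V_C\le V_{C'}$ on $[0,\bar\varepsilon]$?
- **Pruning.** Given a size bound, is there a nonempty $C'\subseteq C$ within that bound such that $V_{C'}=V_C$ on $[0,\bar\varepsilon]$?
- **Area.** Given $\eta>0$, compute $\int_0^{\bar\varepsilon}V_C(\varepsilon)\,d\varepsilon$ up to additive error $\eta$.

**Definition 3 (Foolable sets).** The *radius* $\rho(\mathbf x,S)$ of a set $S\subseteq C$ is the least norm of a perturbation of $\mathbf x$ on which all members of $S$ err, or $\infty$ if there is none. The set $S$ is *foolable* at $\mathbf x$ with budget $\varepsilon$ if $\rho(\mathbf x,S)\le\varepsilon$.

The next lemma combines standard arguments (cf. [10, 16]).

**Lemma 1.** *The curves $V_C$ and $V_C^k$ are nondecreasing, right-continuous step functions that jump only at radii of nonempty sets. Their values and all finite radii are rationals of polynomial length. Deciding $V_C(\varepsilon)\ge\alpha$ or $V_C^k(\varepsilon)\ge\alpha$ is in NP.*

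*Proof.* Fix an activation pattern and a wrong label for each member of $S$. The perturbations that realize these patterns and errors form a closed polyhedron with a description of polynomial size. Hence a finite radius is the optimum of a linear program, and it is attained at a point of polynomial length.

A deterministic attack amounts to choosing a foolable set at each data point. The curves therefore depend only on which radii are at most $\varepsilon$. Each value is that of a matrix game with $m$ rows and entries in $\{0,\frac1n,\dots,1\}$. A basic optimal strategy uses at most $m+1$ columns and has polynomial length. Together with the perturbations, it serves as a certificate. ∎

For a single data point we use another description. A *cover* gives nonnegative weights to foolable sets so that, for every classifier, the sets containing it have total weight at least one. Normalizing a cover yields a randomized attack, and conversely. Hence, if a cover exists,
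$$1/V_C(\varepsilon)=\text{the least total weight of a cover}. \tag{1}$$
If no cover exists, then $V_C(\varepsilon)=0$.

## 4 Theoretical Results

We first determine how many jumps a curve can have. We then show that the jumps can be prescribed by a circuit.

### 4.1 Bounding the number of jumps

**Theorem 1 (Number of jumps).** *The curve of $m$ classifiers on $n$ data points has at most $n(2^m-1)$ jumps. For all $m,n\ge1$, there are $m$ linear classifiers and $n$ data points in $\mathbb R^m$ whose curve has $n2^{m-1}$ jumps.*

*Proof.* The upper bound follows from Lemma 1. For the lower bound, put $h_j=2^{j-m}$. Define the matrix $W$ by $W_{ii}=1$ and $W_{ij}=1-h_{\max(i,j)}$ for $i\ne j$. Classifier $i$ errs at $\mathbf z$ if $(W\mathbf z)_i\ge0$.

*The foolable sets.* Consider a data point with $W\mathbf x=-\mu\mathbf 1$ and $\mu>0$. Since $W$ is nonnegative, it suffices to use perturbations $\varepsilon\lambda$ with $\lambda$ a probability vector. A nonempty set $S\subseteq[m]$ is thus foolable exactly if
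$$\gamma(S):=\min_\lambda\ \max_{i\in S}\ \sum_{j\ne i}h_{\max(i,j)}\lambda_j\ \le\ \theta:=1-\mu/\varepsilon .$$
Singletons have $\gamma=0$. In general, mass on indices above $\max S$ can be moved to $\max S$ without increasing any of the sums.

We show by induction on $k$ that $\gamma(S)<h_k$ for all nonempty $S\subseteq[k]$. Let $\emptyset\ne S'\subseteq[k-1]$, and put mass $q$ on $[k-1]$ and mass $1-q$ on $k$. The sum for $i=k$ is $qh_k$. The smallest possible maximum over $i\in S'$ is $q\gamma(S')+(1-q)h_k$. The first expression increases in $q$ and the second decreases. Equating them gives
$$\gamma(S'\cup\{k\})=\varphi_k(\gamma(S')),\qquad \varphi_k(\theta)=\frac{h_k^2}{2h_k-\theta}.$$
The function $\varphi_k$ is strictly increasing and maps $[0,h_{k-1})$ into $[h_{k-1},h_k)$. This completes the induction.

The same induction shows that the optimal $\lambda$ constructed for $[m]$ makes all $m$ sums equal. Hence $W\lambda$ is a positive multiple of $\mathbf 1$, and a data point as above exists for every $\mu$.

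*One data point.* Let $v_k(\theta)$ be the value of the ensemble $[k]$. We claim that $v_k$ is positive on $[0,h_k)$ and takes $2^{k-1}$ distinct values there. For $k=1$ it is constantly $1$. Let $k\ge2$ and $\theta\in[0,h_{k-1})$.

At parameter $\theta$, classifier $k$ can only be fooled alone. If this is done with probability $q$, the best guarantee is $\min\{q,(1-q)v_{k-1}(\theta)\}$. Therefore
$$v_k(\theta)=\frac{v_{k-1}(\theta)}{1+v_{k-1}(\theta)}\le\frac12 .$$
At parameter $\varphi_k(\theta)$, the set $[k-1]$ is foolable, and $S'\cup\{k\}$ is foolable exactly if $S'$ is foolable at $\theta$. The best guarantee is now $\min\{q,\,1-q+qv_{k-1}(\theta)\}$, so
$$v_k(\varphi_k(\theta))=\frac1{2-v_{k-1}(\theta)}>\frac12 .$$
Every value of $v_{k-1}$ thus yields two values of $v_k$. All of them are distinct, and the largest is $1$. This proves the claim.

*Several data points.* Take one data point for each $\mu_j=(m+1)^j$ with $j\in[n]$. At the $j$-th point, no classifier is foolable with budget below $\mu_j$. All of them are fooled by the perturbation $\mu_j\mathbf 1$, whose norm is $m\mu_j<\mu_{j+1}$. For $\mu_j\le\varepsilon<\mu_{j+1}$ we obtain
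$$V_C(\varepsilon)=\frac{j-1+v_m(1-\mu_j/\varepsilon)}{n}.$$
The curve starts at zero and takes $n2^{m-1}$ positive values. ∎

### 4.2 Universality of robustness curves

**Definition 4 (Staircase circuit).** A *staircase circuit* is a Boolean circuit that maps an input $w$ to two $b$-bit integers $\mathrm{cost}(w)$ and $\mathrm{gain}(w)$, and to $p\ge0$ further bits $f_1(w),\dots,f_p(w)$, called *flags*. On the all-zero input, the cost and all flags must be zero. For $J\subseteq[p]$ and real $t\ge0$, put
$$g_J(t)=\max\Big\{\mathrm{gain}(w)\ :\ \mathrm{cost}(w)+\max_{j\in J}f_j(w)\le t\Big\},$$
where the inner maximum is $0$ if $J=\emptyset$. Throughout, $B=2^b$.

The flags are needed only to study sub-ensembles. Without them, the definition already captures every nondecreasing function $F$ on $b$-bit integers for which "$F(t)\ge u$" has certificates checked by a small circuit. Indeed, let $w=(t,u,z)$, and output $(t,u)$ if $z$ is such a certificate and $(0,0)$ otherwise. Then $g_\emptyset(t)=F(\lfloor t\rfloor)$ for $0\le t<B$.

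By Lemma 1, every robustness curve is such a function when it is read on a binary grid. The case $J=\emptyset$ of the next theorem is the converse.

**Theorem 2 (Universality).** *From a staircase circuit one can compute, in polynomial time, integers $K\ge E\ge10B^2$, a set $D$ of stumps, a stump $a_0$, and linear classifiers $a_1,\dots,a_p$ with the following properties. Let $X=\{\mathbf 0\}$, let $C_\emptyset=D\cup\{a_0\}$, and let $C_J=D\cup\{a_j:j\in J\}$ for $J\neq\emptyset$.*

1. *For every $J\subseteq[p]$, the curve $V_{C_J}$ vanishes on $[0,E)$, and*
$$V_{C_J}\Big(E+\frac tB\Big)=\frac{E}{K-g_J(t)}\qquad\text{for }0\le t<B .$$
2. *If $p\ge1$, every nonempty $C'\subseteq C_{[p]}$ with $V_{C'}(E)=V_{C_{[p]}}(E)$ equals $C_J$ for some $J\ne\emptyset$.*
3. *The numbers $E$ and $K$ do not depend on which wires of the circuit are designated as the cost bits.*

The proof takes the rest of this section. Stumps on separate coordinates are foolable together exactly if their thresholds sum to at most the budget. A cover is thus a fractional packing of stumps into bins. We give every classifier a *price*, and arrange that no foolable set has price above $E$. The stumps in $D$ can always be packed into sets of price exactly $E$. The only waste occurs next to the classifiers $a_j$, which we call *anchors*. To minimize it, the attacker must find an affordable input of maximal gain.

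#### Encoding the circuit

**Lemma 2.** *One can compute in polynomial time a set $I$ of items, positive integers $H$ and $\tau$, and distinct integers $\sigma_i\in[H,2H-1]$ for $i\in I$, such that the following holds.*

- *The sets $S\subseteq I$ with $\sigma(S)=\tau$ correspond bijectively to the inputs $w$. We denote them by $S_w$.*
- *There is a dummy item with $\sigma_i=H$ that lies in no $S_w$.*
- *There are nonnegative integers $\kappa_i,u_i$ with $\kappa(I)=u(I)=B-1$ and*
$$\kappa(S_w)=\mathrm{cost}(w),\qquad u(S_w)=B-1-\mathrm{gain}(w).$$
- *There are distinct items $e_1,\dots,e_p$ such that $e_j\in S_w$ exactly if $f_j(w)=1$.*

*Of these data, only $\kappa$ depends on the choice of the cost wires.*

*Proof.* We may assume that all gates are NAND gates, that every input feeds a gate, and that the outputs lie on distinct wires. A gate with inputs $x,x'$ and output $o$ is evaluated correctly exactly if $x+x'+2o+o'=3$ for some auxiliary bit $o'$, which is then unique.

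Let $N$ be the number of variables, that is, of wires and auxiliary bits. The items are the $2N$ literals and the dummy. On the incidence vector of $S$ we impose the gate equations, written in the positive literals. For each variable we add the equation stating that exactly one of its literals is chosen.

Let $\sigma^0_i$ be the number whose base-$6$ digits are the coefficients of item $i$ in these equations. Form $\tau^0$ in the same way from the right-hand sides. The coefficients of each equation sum to at most $5$, so no carries occur. Hence $\sigma^0(S)=\tau^0$ exactly if all equations hold. The numbers $\sigma^0_i$ are distinct, and that of the dummy is $0$.

Put $H=1+\sigma^0(I)$, $\sigma_i=H+\sigma_i^0$, and $\tau=NH+\tau^0$. Then $\sigma(S)=\tau$ exactly if all equations hold and $|S|=N$. The latter condition excludes the dummy.

For $0\le j<b$, give the positive literal of the $j$-th cost bit $\kappa=2^j$, and give the negative literal of the $j$-th gain bit $u=2^j$. All other values of $\kappa$ and $u$ are zero. Finally, $e_j$ is the positive literal of $f_j$. ∎

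#### Constructing the ensemble

Let $G=2^L$ be the least power of two that is at least $\max\{2B\sigma(I)+2,\ pB,\ B^2\}$. Put
$$E=10G,\qquad T=2B\tau,\qquad r_i=2B\sigma_i+\kappa_i/B,\qquad y_i=2B\sigma_i-u_i .$$
Let $s_{i,0}=G+y_i$. For $1\le l<L$, let $s_{i,l}$ be the integer in $[2G,3G)$ with $s_{i,l}\equiv-2s_{i,l-1}\pmod G$.

The set $D$ consists of the following stumps, each on a coordinate of its own.

| Stump | Number of copies | Threshold $r$ | Price $y$ |
|---|---|---|---|
| item $i\in I$ | $1$ | $r_i$ | $y_i$ |
| partner of $i\in I$ | $1$ | $9G-r_i$ | $9G-y_i$ |
| link $(i,l)$, for $i\in I$ and $0\le l<L$ | $2$ | $s_{i,l}$ | $s_{i,l}$ |
| block | $10\lvert I\rvert(L+1)$ | $G$ | $G$ |
| guard | $1$ | $E$ | $E$ |

All prices are positive integers, and $y\le r$ for all stumps except the partners. All stumps except the items have threshold at least $G$. For the items we have
$$2B\sigma_i-B+1\le y_i\le2B\sigma_i\le r_i<2B\sigma_i+1,\qquad T\le r(I)<G-1. \tag{2}$$

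The anchors share one further coordinate $z_0$. The anchor $a_0$ errs if $z_0\ge E-T$. For $j\geq1$, the anchor $a_j$ errs if
$$z_0-\frac{z_{e_j}}{B\,r_{e_j}}\ \ge\ E-T .$$
Finally, we set $K=y(D)+E-T+B-1$. The construction takes polynomial time. It satisfies $K\ge E\ge10B^2$ and item 3 of the theorem.

We now compute the radii, omitting the data point from the notation. For $S\subseteq D$ we have $\rho(S)=r(S)$. For a nonempty set $A$ of anchors,
$$\rho(A\cup S)=E-T+r(S)+\beta/B, \tag{3}$$
where $\beta=1$ if $e_j\in S$ for some $a_j\in A$ with $j\ge1$, and $\beta=0$ otherwise.

This norm is attained by setting $z_0=E-T+\beta/B$ and moving each coordinate of $S$ to its threshold. For the converse, note that the coordinates of $S$ contribute at least $r(S)$. If $\beta=1$ or $a_0\in A$, then $z_0\ge E-T+\beta/B$ is necessary. Otherwise, any $a_j\in A$ forces $|z_0|+|z_{e_j}|\ge E-T$, because $Br_{e_j}\ge1$, and neither of these coordinates belongs to $S$.

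#### Packing without waste

**Lemma 3.** *For every $S\subseteq I$, the set $D\setminus S$ has a cover at budget $E$ of total weight $(y(D)-y(S))/E$. This cover gives positive weight to sets that consist only of blocks.*

*Proof.* We cover every stump of $D\setminus S$ exactly once, using only sets with $r\le E$ and $y=E$. The total weight is then as claimed. Whenever a set needs one copy of a link or a number of blocks, we spread its weight uniformly over all choices.

The guard forms a set of weight one by itself. For each item $i$, we first use one of the following sets with weight one.

- If $i\notin S$, the set consists of $i$, its partner, and a block.
- If $i\in S$, it consists of the partner of $i$ and one link $(i,0)$.

Both sets have price $E$. Their thresholds sum to $E$ and to $E-r_i+y_i\le E$, respectively. Put $\omega_{-1}=0$ in the first case and $\omega_{-1}=1$ in the second.

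For $l=0,\dots,L-1$, take both links $(i,l)$ and, if $l<L-1$, one link $(i,l+1)$. Their thresholds sum to a positive multiple of $G$ below $9G$. For $l=L-1$ this holds because $2s_{i,L-1}\equiv\pm2^Ly_i\equiv0\pmod G$. Fill the set up to $E$ with blocks, and give it the weight $\omega_l=1-\omega_{l-1}/2\in[\frac12,1]$. Each link $(i,l)$ is then covered with weight $\omega_l+\omega_{l-1}/2=1$.

Apart from the guard, the sets used so far have total weight at most $|I|(L+1)$, and each contains fewer than ten blocks. All blocks are therefore covered to the same extent, which is less than one. We cover the remainder with sets of ten blocks. ∎

#### Enforcing the prices

Fix $J\subseteq[p]$ and $t\in[0,B)$, and put $\pi=B-1-g_J(t)$, so that $0\le\pi<B$. We divide the price $E-T+\pi$ equally among the anchors of $C_J$. The total price is then $y(C_J)=K-g_J(t)$.

**Lemma 4.** *Every subset of $C_J$ that is foolable with budget $E+t/B$ has price at most $E$.*

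*Proof.* The budget is less than $E+1$. We distinguish three cases.

*The set contains no anchor and no partner.* Its price is an integer and is at most the sum of its thresholds. That sum is less than $E+1$.

*The set contains the partner of $i$ and no anchor.* Let $S$ be the rest of the set. We must show that $y(S)\le G+y_i$. We have
$$r(S)<G+r_i+1<2G .$$
So $S$ contains at most one stump that is not an item, and this stump is a block or a link $(j,0)$. If there is none, then $y(S)\le r(I)<G$.

Otherwise $y(S)=G+y(R)$, where the multiset $R$ consists of the items of $S$, together with $j$ if $S$ contains a link $(j,0)$. From $y(S)\le r(S)$ and (2) we get $y(R)<2B\sigma_i+2$. Two elements of $R$ would contribute at least
$$2(2BH-B+1)=2B(2H-1)+2\ge2B\sigma_i+2 .$$
One element $j$ with $\sigma_j>\sigma_i$ would contribute at least $2B\sigma_i+B+1$. Both are impossible. As the $\sigma_j$ are distinct, $R$ is empty, or $\{i\}$, or $\{j\}$ with $\sigma_j<\sigma_i$. In each case (2) gives $y(R)\le y_i$.

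*The set contains an anchor.* Let $S$ be its intersection with $D$. By (3), $r(S)<T+1<G$. Hence $S$ consists of items, with $\sigma(S)\le\tau$ and $y(S)\le T$.

If some anchor of $C_J$ is missing, the price of the set is at most
$$E+\pi-\frac{E-T+\pi}{|J|}\ \le\ E+B-\frac{9G}{p}\ \le\ E .$$

If all anchors are present, we must show that $y(S)\le T-\pi$. If $\sigma(S)<\tau$, this follows from $y(S)\le T-2B$. Otherwise $S=S_w$ for some input $w$, and (3) says that $\mathrm{cost}(w)+\max_{j\in J}f_j(w)\le t$. Thus $\mathrm{gain}(w)\le g_J(t)$, and
$$y(S)=T-(B-1-\mathrm{gain}(w))\le T-\pi .$$
This completes the last case. ∎

We can now prove item 1 of the theorem. With a budget below $E$ the guard is not foolable, so the value is zero. At budget $E+t/B$, Lemma 4 shows that every cover has total weight at least $y(C_J)/E$.

For a matching cover, let $w$ attain $g_J(t)$. By (3), the anchors are foolable together with $S_w$. Give this set weight one, and cover $D\setminus S_w$ by Lemma 3. Since $y(S_w)=T-\pi$, the total weight is
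$$1+\frac{y(D)-T+\pi}{E}=\frac{K-g_J(t)}{E}.$$
Item 1 follows from (1).

#### Enforcing that every stump is needed

**Lemma 5.** *Let $p\ge1$. Removing from $C_{[p]}$ either one stump of $D$ or all anchors strictly increases the value at budget $E$.*

*Proof.* We start from the optimal cover just constructed for $t=0$, with its input $w$, and find a lighter cover of what remains.

- *All anchors are removed.* Lemma 3 with $S=\emptyset$ gives total weight $y(D)/E$. This is smaller, since $E>T$.
- *The guard is removed.* Drop its set.
- *An item $i\notin S_w$ is removed.* Apply Lemma 3 to $S_w\cup\{i\}$ in place of $S_w$.
- *An item $i\in S_w$ is removed.* Replace it by the dummy in the set with the anchors. The items of this set now have $\sigma$-sum at most $\tau-1$, so the set is foolable by (3). Apply Lemma 3 to $S_w$ together with the dummy.
- *A partner, link, or block is removed.* Its threshold is at least $G$. In every set that contains it, we can thus replace it by a block not yet in the set. After averaging over all permutations of the remaining blocks, each of them is covered with weight greater than one. We may then slightly lower the weights of the sets that consist only of blocks. ∎

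Removing further classifiers cannot lower the value again. A sub-ensemble as in item 2 therefore contains $D$ and at least one anchor. This finishes the proof of Theorem 2.

## 5 Verification over a Range of Budgets

The encodings of [8] take the number of attacks as an input. We first consider the case in which this number is fixed, and then drop the restriction.

### 5.1 A fixed number of attacks

**Proposition 1.** *For every fixed $k$, all jumps and values of $V_C^k$ can be listed in $\mathrm{FP^{NP}}$. Hence, for these curves, Dominance is in $\mathrm{P^{NP}}$, Pruning is in $\Sigma_2^p$, and Area is in $\mathrm{FP^{NP}}$.*

*Proof.* Once the $k$ attacks are chosen, the value is the optimum of a linear program in $k+1$ variables. Its coefficients are integers of absolute value at most $n$. By Cramer's rule, the value has denominator at most $(k+1)!\,n^{k+1}$. There are thus polynomially many candidate values $\alpha$.

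For each of them, the least budget with $V_C^k\ge\alpha$ has polynomial length if it exists. By Lemma 1, it can be found by binary search with an NP oracle, followed by continued-fraction rounding. For Pruning, guess the sub-ensemble and compare the two lists. ∎

The same search lists the curve $V_C$ rounded down to multiples of $1/N$, for $N$ given in unary. The hardness results below therefore have to rely on very small differences between values.

### 5.2 Arbitrary randomized attacks

**Theorem 3 (Complexity).**

1. *Dominance is $\Pi_2^p$-complete. Hardness holds for ensembles of stumps. It also holds for linear classifiers when $C'$ is $C$ with one classifier added.*
2. *Area is in $\mathrm{FP^{\#P}}$. It is #P-hard under Turing reductions for ensembles of stumps.*
3. *Pruning is $\Sigma_3^p$-complete. Hardness holds for linear classifiers.*

*The upper bounds hold for arbitrary ReLU networks and data sets. The lower bounds use a single data point.*

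*Proof.* **Upper bounds.** By Lemma 1 and binary search, $V_C(\varepsilon)$ is computable in $\mathrm{FP^{NP}}$. If Dominance fails, then by monotonicity it fails at $0$ or at a jump of $V_C$. Such a budget has polynomial length and can be guessed. Hence Dominance is in $\Pi_2^p$. For Pruning, guess the sub-ensemble and check Dominance.

For Area, count the pairs $(i,j)\in[N]^2$ with $V_C(i\bar\varepsilon/N)\ge j/N$. By monotonicity, this count times $\bar\varepsilon/N^2$ is within $2\bar\varepsilon/N$ of the area. It suffices to take $N$ of polynomial length, and the counted predicate is in NP. So the count can be computed in $\mathrm{FP^{\#P}}$ by [19].

**Form of the reductions.** We use staircase circuits with inputs $w=(s,z)$, where $s$ is an integer with $0\le s<B/2$. The gain is $s$. The cost, including the contribution of the flags, is $2s$ or $2s+1$. Call $s$ *delayed* if it is $2s+1$ for all $z$. The number $0$ is never delayed. The staircase is then
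$$g(t)=\begin{cases}s-1&\text{if }2s\le t<2s+1\text{ for a delayed }s,\\ \lfloor t/2\rfloor&\text{otherwise.}\end{cases} \tag{4}$$
We set $\bar\varepsilon=E+(B-1)/B$. By Theorem 2, two resulting ensembles with the same $E$ and $K$ have the same curve on $[0,\bar\varepsilon]$ exactly if the same numbers are delayed.

**Dominance.** Consider a sentence $\forall s\,\exists z\,\psi(s,z)$. By adding a leading bit to $s$, we may assume that $\psi(0,z)$ always holds. Take one circuit with two choices for the lowest cost bit: a wire that is constantly $0$, and a wire that carries $\neg\psi(s,z)$.

Theorem 2 gives two ensembles of stumps, $C$ and $C'$, with the same $E$ and $K$. For $C$, no number is delayed. For $C'$, a number $s$ is delayed exactly if it has no witness $z$. By (4), $V_C\le V_{C'}$ holds on $[0,\bar\varepsilon]$ exactly if the sentence is true.

For the second hardness claim, use the cost $2s$ and the flags $f_1=0$ and $f_2=\neg\psi$. Then compare $C_{\{1\}}$ with $C_{\{1,2\}}$.

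**Area.** Use $C$ and $C'$ from above for a circuit $\psi(s)$ without $z$. Let $U$ be the number of inputs that falsify $\psi$. Computing $U$ is #P-hard. By (4), the two areas differ by
$$\Delta=\frac1B\sum_{s:\,\neg\psi(s)}\Big(\frac E{K-s}-\frac E{K-s+1}\Big)=\frac EB\sum_{s:\,\neg\psi(s)}\frac1{(K-s)(K-s+1)} .$$
Here $1\le s<B/2$ and $K\ge10B^2$, so
$$U\ \le\ \frac{BK^2}{E}\,\Delta\ \le\ U\Big(1-\frac BK\Big)^{-2}\ \le\ U\Big(1+\frac{3B}K\Big)\ \le\ U+0.15 .$$
Computing both areas with error $\eta=E/(10BK^2)$ thus determines $U$.

**Pruning.** Consider a sentence $\exists x\in\{0,1\}^h\ \forall x'\ \exists z\ \psi(x,x',z)$ with $h\ge1$. Encode the indices $j\in[h]$ and the pairs $(x,x')$ by distinct positive numbers $s$. The cost is $2s$. There are $2h$ flags, indexed by $[h]\times\{0,1\}$, which are raised as follows.

- If $s$ encodes an index $j$, the flags $(j,0)$ and $(j,1)$ are raised.
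- If $s$ encodes $(x,x')$ and $\psi(x,x',z)$ is false, the flags $(j,1-x_j)$ are raised for all $j\in[h]$.
- No flag is raised in any other case.

With all flags present, the delayed numbers are the indices and the pairs that have no witness $z$. We ask for a sub-ensemble with the same curve and at most $|D|+h$ members.

By item 2 of Theorem 2, such a sub-ensemble has the form $C_J$ with $1\le|J|\le h$. Every index must be delayed, so $J=\{(j,x_j^*):j\in[h]\}$ for some $x^*\in\{0,1\}^h$. For any $J$ of this form, all indices are delayed, and a pair $(x,x')$ is delayed exactly if it has no witness and $x\ne x^*$. Hence $C_J$ has the same curve as the full ensemble exactly if every pair $(x^*,x')$ has a witness. A suitable sub-ensemble therefore exists exactly if the sentence is true. ∎

*Remark.* For linear classifiers, Dominance and Pruning remain equally hard when all budgets in $[0,\infty)$ are considered. Add a coordinate $z_*$, and replace every condition $\mathbf a\cdot\mathbf z\ge\theta$ by $\mathbf a\cdot\mathbf z+\theta z_*/\bar\varepsilon\ge\theta$. A radius $\rho$ becomes
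$$\min_{z_*}\big(|z_*|+\rho\cdot\max\{0,1-z_*/\bar\varepsilon\}\big)=\min\{\rho,\bar\varepsilon\}.$$
The curves are unchanged below $\bar\varepsilon$, where all differences used in the reductions occur. From $\bar\varepsilon$ on, they equal $1$.

## 6 Conclusion and Future Work

We determined the maximal number of jumps in the robustness curve of an ensemble up to a factor of two. We also showed that, up to rescaling, stumps on a single data point realize every monotone staircase with an NP description. As a result, randomized attacks make the exact comparison and pruning of ensembles complete for the second and third levels of the polynomial hierarchy, although finding an attack for one budget and one loss threshold remains in NP.

Our constructions use thresholds with many bits and a growing dimension. We leave open whether the same hardness holds for linear classifiers with small integer parameters, and how many jumps linear classifiers can produce in a fixed dimension.

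## References

1. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Math. Program. **26** (1983)
2. Dbouk, H., Shanbhag, N.: On the robustness of randomized ensembles to adversarial perturbations. In: ICML (2023), arXiv:2302.01375
3. Eggermont, C., Woeginger, G.J.: Motion planning with pulley, rope, and baskets. Theory Comput. Syst. **53** (2013)
4. Elkind, E., Goldberg, L.A., Goldberg, P.W., Wooldridge, M.: On the computational complexity of weighted voting games. Ann. Math. Artif. Intell. **56** (2009)
5. Friedman, H.: The computational complexity of maximization and integration. Adv. Math. **53** (1984)
6. Gilmore, P.C., Gomory, R.E.: A linear programming approach to the cutting-stock problem. Oper. Res. **9** (1961)
7. Göpfert, C., Göpfert, J.P., Hammer, B.: Adversarial robustness curves. In: ECML PKDD Workshops (2019)
8. Gross, D., Jansen, N., Pérez, G.A., Raaijmakers, S.: Robustness verification for classifier ensembles. In: ATVA (2020), arXiv:2005.05587
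9. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum (1972)
10. Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: An efficient SMT solver for verifying deep neural networks. In: CAV (2017)
11. Marro, S., Lombardi, M.: Computational asymmetries in robust classification. In: ICML (2023)
12. Meunier, L., Scetbon, M., Pinot, R., Atif, J., Chevaleyre, Y.: Mixed Nash equilibria in the adversarial examples game. In: ICML (2021), arXiv:2102.06905
13. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19** (1980)
14. Perdomo, J.C., Singer, Y.: Robust attacks against multiple classifiers. arXiv:1906.02816 (2019)
15. Risse, N., Göpfert, C., Göpfert, J.P.: How to compare adversarial robustness of classifiers from a global perspective. arXiv:2004.10882 (2020)
16. Sälzer, M., Lange, M.: Reachability is NP-complete even for the simplest neural networks. In: Reachability Problems (2021)
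17. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3** (1976)
18. Toda, S.: PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. **20** (1991)
19. Toda, S., Watanabe, O.: Polynomial-time 1-Turing reductions from #PH to #P. Theor. Comput. Sci. **100** (1992)
20. Valiant, L.G.: The complexity of enumeration and reliability problems. SIAM J. Comput. **8** (1979)
21. Wurm, A.: Security properties of neural networks as decision problems. arXiv:2609.39768 (2026)
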